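# AN EXACT DIMENSION CRITERION FOR CONVERGENCE OF ACCELERATED NASH EQUILIBRIUM LEARNING IN TWO-SUBNETWORK ZERO-SUM GAMES WITH NONSINGULAR BILINEAR COUPLING

Claude

*Autonomous unpublished manuscript*

The distributed accelerated algorithm of Zeng, Dou and Cui reduces the duality gap of a nonsmooth two-subnetwork zero-sum game at the rate $O(1/t^2)$. This paper asks when the agents also settle on one Nash equilibrium if there are many. We consider strategies in $\mathbb R^p$, connected undirected graphs, damping parameters larger than 3, and a nonsingular aggregate coupling matrix. The Nash set then has dimension $m\le p$. We prove that the strategies converge in every such game with convex costs if and only if $m\in\{0,p-1,p\}$. In particular, strict convexity can be dropped from the known convergence theorem exactly when $p\le2$. For every other $m$, we give an explicit game with a single nonsmooth cost in which one subnetwork wanders along the Nash set forever, although the total cost of its opponent is strongly convex.

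*Keywords:* two-subnetwork zero-sum game, accelerated algorithm, trajectory convergence, nonsmooth function, nonunique Nash equilibrium

*Classification:* 91A10, 37N40, 93A14

## 1. INTRODUCTION

In a two-subnetwork zero-sum game, two teams of agents compete while each team seeks agreement through local communication [6, 11]. For convex nonsmooth costs and bilinear coupling, Zeng, Dou and Cui [16] designed a continuous-time algorithm with vanishing damping and an $O(1/t^2)$ duality gap. They proved convergence of the strategies when each team has a strictly convex cost, which makes the equilibrium unique. The mirror-descent version in [10] also assumes strict convexity.

Much is known about the convergence of accelerated trajectories in smooth problems. Nesterov's equation with damping $\alpha/t$ converges for $\alpha>3$ [1] and for $\alpha=3$ [9], and can fail to converge for $0<\alpha<3$ [13]. Linear constraints are treated in [4, 8]. The closest result is due to He and Fang [7], who proved convergence for bilinear saddle point problems with continuously differentiable convex costs.

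The proof in [7] uses the fact that, for differentiable costs, all saddle points have the same image under the coupling. With a nonsingular coupling, the saddle point is therefore unique. Nonsmooth costs allow a continuum of equilibria. The Lyapunov functions of two such equilibria differ by a coupling term with weight $t^2$, and the usual argument of subtracting them no longer identifies a limit.

This paper asks how the size of the Nash set affects the ability of the algorithm in [16] to select an equilibrium. Let the strategies lie in $\mathbb R^p$, let the aggregate coupling matrix be nonsingular, and let $m$ be the dimension of the Nash set. Under the standing assumptions of [16], the contributions are the following.

1. One always has $m\le p$. If $m\ge p-1$, then every trajectory converges, without differentiability or strict convexity.

2. If $1\le m\le p-2$, then for any graphs, coupling and damping parameters there are costs for which the strategies fail to converge. For each sufficiently large initial time, this happens on a nonempty open set of initial conditions.

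Since the case $m=0$ is immediate, these results give an exact criterion. Only Nash sets of intermediate dimension can prevent convergence.

Section 2 fixes the notation and Section 3 describes the game and the algorithm. Section 4 establishes the criterion, and Section 5 concludes. Two lemmas are proved in the appendices.

## 2. MATHEMATICAL PRELIMINARY

### 2.1. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|a\|_M^2=\langle a,Ma\rangle$. The vector of ones is $\mathbf 1$. The dimension of a convex set is that of its affine hull. For positive quantities, $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

### 2.2. Graph Theory

Let $L$ be the Laplacian of a connected undirected graph, and let $\mathbf L=L\otimes I_p$. Then $\mathbf L$ is symmetric and positive semidefinite. Its kernel consists of the consensus vectors $\mathbf 1\otimes x$, and its range consists of the vectors whose blocks sum to zero.

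### 2.3. Nonsmooth Analysis

A finite convex function $\Phi$ is locally Lipschitz. If $z$ is absolutely continuous, then $(\Phi\circ z)'=\langle\xi,z'\rangle$ for all $\xi\in\partial\Phi(z)$ at almost every time [2].

For a finite convex $\psi\ge0$, the Moreau envelope
$$\psi_1(h)=\min_{h'}\{\psi(h')+\tfrac12\|h-h'\|^2\}$$
is convex, satisfies $0\le\psi_1\le\psi$, and has the same zeros as $\psi$. Its gradient is Lipschitz. Moreover, $\nabla\psi_1(h)$ belongs to $\partial\psi(h-\nabla\psi_1(h))$ and is no longer than any element of $\partial\psi(h)$.

## 3. PROBLEM FORMULATION AND DISTRIBUTED ALGORITHM

### 3.1. Problem Description

The first subnetwork chooses $\mathbf x=(x_1,\dots,x_{n_1})$ and the second chooses $\mathbf y=(y_1,\dots,y_{n_2})$, with $x_i,y_j\in\mathbb R^p$. Subject to $\mathbf L_1\mathbf x=0$ and $\mathbf L_2\mathbf y=0$, the first minimizes and the second maximizes
$$\sum_if_i(x_i)+\mathbf y^\top H\mathbf x-\sum_jg_j(y_j),\qquad \mathbf y^\top H\mathbf x=\sum_{i,j}y_j^\top H_{i,j}x_i .$$

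**Assumption 3.1.**

1. Both graphs are undirected and connected.
2. The aggregate coupling matrix $\bar H=\sum_{i,j}H_{i,j}$ is nonsingular.
3. All costs are finite, convex and bounded below, and a Nash equilibrium exists.

Only item 2 is additional to [16]. It holds, for example, when $H=I$. We identify the Nash set with the set $\mathcal N=X^*\times Y^*\subset\mathbb R^p\times\mathbb R^p$ of saddle points of $\sum_if_i(x)+y^\top\bar Hx-\sum_jg_j(y)$, and put $m=\dim\mathcal N$.

### 3.2. Distributed Algorithm

Let $z=(\mathbf x,\mu,\mathbf y,\lambda)$, where $\lambda$ and $\mu$ are the multipliers of the consensus constraints. Split each such vector into the blocks $z^{(1)}=(\mathbf x,\mu,0,0)$ and $z^{(2)}=(0,0,\mathbf y,\lambda)$. Define $\Phi=\Phi_1+\Phi_2$ and $K$ by
$$\Phi_1(z)=\sum_if_i(x_i)+\tfrac12\mathbf x^\top\mathbf L_1\mathbf x,\qquad \Phi_2(z)=\sum_jg_j(y_j)+\tfrac12\mathbf y^\top\mathbf L_2\mathbf y,$$
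$$Kz=(H^\top\mathbf y+\mathbf L_1\lambda,\ -\mathbf L_2\mathbf y,\ -H\mathbf x+\mathbf L_2\mu,\ -\mathbf L_1\mathbf x).$$
The matrix $K$ is skew-symmetric and exchanges the two blocks. Algorithm (8) of [16] is
$$\ddot z+\frac1tD\dot z+K\Big(z+\frac t2\dot z\Big)+\partial\Phi(z)\ni0,\qquad t\ge t_0>0. \tag{1}$$
The diagonal matrix $D$ contains the damping parameters of the agents. They may differ, and all of them exceed 3. A trajectory has a locally absolutely continuous derivative and satisfies (1) almost everywhere. Existence is shown in [16, Section 4.1], and uniqueness will not be needed.

The equilibria of (1) form the set $Z=\{a:-Ka\in\partial\Phi(a)\}$. They are the saddle points of $\Phi_1(z)-\Phi_2(z)+\langle z^{(1)},Kz^{(2)}\rangle$, so $Z$ is a product of closed convex sets in the two blocks. Its projection onto the strategies is the Nash set [16, Lemma 3.5].

We use the time $s=t^2/4$, with $s_0=t_0^2/4$, and denote $d/ds$ by a prime. Put
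$$B=\tfrac12(D-3I)>0,\quad M=I+B,\quad \rho=sz',\quad w=z+\rho,\quad \pi=w+Bz+sKz .$$
Since $w=(sz)'$, algorithm (1) becomes
$$\pi'=w'+Bz'+Kw=-\xi,\qquad \xi(s)\in\partial\Phi(z(s)). \tag{2}$$

## 4. MAIN RESULT

### 4.1. Energy Estimates

For any vector $a$, define
$$G_a(z)=\Phi(z)-\Phi(a)+\langle Ka,z\rangle,\qquad \beta_a=\Phi(a)-\Phi(z)-\langle\xi,a-z\rangle\ge0,$$
$$V_a=sG_a(z)+\tfrac12\|w-a\|^2+\tfrac12\|z-a\|_B^2 .$$
For $a\in Z$, the function $G_a\ge0$ is the duality gap, and $2V_a$ is the Lyapunov function of [16]. The next lemma is essentially the computation made there.

**Lemma 4.1.** Let Assumption 3.1 hold. Along every trajectory and for every $a$,
$$V_a'=-\beta_a-\|\rho\|_B^2/s .$$
The functions $z,\rho,\xi$ are bounded, $\int^\infty\|\rho\|^2ds/s<\infty$, and $\beta_a$ is integrable for $a\in Z$. Moreover, $\operatorname{dist}(z,Z)\to0$.

*Proof.* We have $(sG_a(z))'=\Phi(z)-\Phi(a)+\langle\xi,\rho\rangle+\langle Ka,w\rangle$. By (2), the quadratic terms of $V_a$ have derivative $-\langle Ka,w\rangle-\langle\xi,w-a\rangle-\|\rho\|_B^2/s$. This proves the identity. Taking $a\in Z$ gives the bounds and the integrability.

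For every $a$ we have $sG_a(z)\le V_a(s_0)$. Hence each cluster point $\bar z$ satisfies $G_a(\bar z)\le0$ for all $a$, which says that $-K\bar z\in\partial\Phi(\bar z)$. □

### 4.2. Convergence of Algorithm

Fix a trajectory. We first choose a suitable origin and then reduce the dynamics to two scalar variables.

**Choice of origin.** For $a\in Z$, the function $z-a$ solves (2) with $G_a(a+\cdot)$ in place of $\Phi$. We may therefore assume that
$$0\in Z,\qquad \Phi_1,\Phi_2\ge0,\qquad \Phi_1(0)=\Phi_2(0)=0,$$
and $\Phi$ still does not depend on the multipliers. For $a,b\in Z$, the nonnegative numbers $G_a(b)$ and $G_b(a)$ sum to zero. It follows that $\Phi(a)=0$ and $\langle Ka,b\rangle=0$.

Let $T$ be the span of $Z$ and of all vectors $(0,\mu,0,\lambda)$. Let $\Pi$ be the orthogonal projection onto $T$. For $a\in Z$, the function $\langle\xi,a\rangle=\beta_0-\beta_a$ is integrable, and $\xi$ has no multiplier components. Thus $\Pi\xi$ is integrable, and $-\Pi\pi$ has a limit $\nu_\infty$. For $a\in Z$,
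$$V_a=V_0-\langle a,\pi\rangle+\tfrac12\|a\|_M^2\ \longrightarrow\ \lim V_0+\langle\nu_\infty,a\rangle+\tfrac12\|a\|_M^2 .$$
We move the origin to the minimizer of this limit over $Z$, an analogue of the asymptotic center [5]. With all quantities redefined accordingly,
$$\langle\nu_\infty,a\rangle\ge0\qquad\text{for all }a\in Z. \tag{3}$$

**Reduction.** The space $T$ consists of the vectors $(\mathbf 1\otimes x,\mu,\mathbf 1\otimes y,\lambda)$ with $x\in\operatorname{span}X^*$ and $y\in\operatorname{span}Y^*$. The space $N=\{v:Kv\perp T\}$ consists of the vectors of the same form with $\bar Hx\perp Y^*$ and $\bar H^\top y\perp X^*$. Since $\bar H$ is nonsingular and $\langle Ka,b\rangle=0$ on $Z$,
$$\ker K=\{(0,\mathbf 1\otimes\bar\mu,0,\mathbf 1\otimes\bar\lambda)\}\subset T\subset N. \tag{4}$$
In each block, $T$ has codimension $p-m$ in $N$. In particular, $m\le p$.

If $m=p-1$, write $N=T\oplus\mathbb Re_1\oplus\mathbb Re_2$, where $e_l\perp T$ lies in block $l$. Then $\langle e_1,Ke_2\rangle\ne0$. Otherwise the strategy $x$ of $e_1$ would satisfy $\bar Hx\perp(\bar HX^*)^\perp$, which gives $x\in\operatorname{span}X^*$ and $e_1\in T$. We normalize so that $\langle e_1,Ke_2\rangle=1$. If $m=p$, we set $e_1=e_2=0$.

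Let a tilde denote the average over $J_s=[s-\frac12,s+\frac12]$, for $s\ge s_0+1$. Define the $C^1$ functions
$$A=-\langle e_2,\tilde\pi\rangle,\qquad C=\langle e_1,\tilde\pi\rangle,\qquad \nu=-\Pi\tilde\pi .$$
Then $\nu'$ is integrable and $\nu\to\nu_\infty$. Finally, put
$$Q_1(\sigma,s)=A'(\sigma)C(s),\qquad Q_2(\sigma,s)=-C'(\sigma)A(s),\qquad Q_l(\sigma)=Q_l(\sigma,\sigma).$$

The next lemma splits the energy into two parts and shows that $A'$ and $-C'$ act as approximate subgradients for them.

**Lemma 4.2.** Let Assumption 3.1 hold and let $m\ge p-1$. There exist a constant $\kappa\ge1$, a continuous function $\varepsilon>0$ with $\int^\infty\varepsilon\,ds/s<\infty$, and bounded continuous functions $E_1,E_2\ge0$, $v$ and $\zeta$ with the following properties. For some function $\eta=\kappa(\varepsilon+\sqrt\varepsilon)+o(1)$ with $\eta\ge\varepsilon$, and for $l=1,2$,
$$|E_1+E_2-V_0|+\|v-z\|+\|\zeta-z\|\le\eta, \tag{5}$$
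$$Q_l\ge E_l+\tfrac12\|z^{(l)}\|_M^2-\eta,\qquad |Q_l|\le\kappa(1+\varepsilon). \tag{6}$$
Moreover, for all $s,\sigma\ge s_0+1$,
$$\begin{aligned}Q_l(\sigma,s)-Q_l(\sigma)\le{}&E_l(s)-E_l(\sigma)-\tfrac12\|v^{(l)}(\sigma)-\zeta^{(l)}(s)\|_M^2\\&+\kappa\|\nu(s)-\nu(\sigma)\|+\kappa(1+s/\sigma)\varepsilon(\sigma).\end{aligned} \tag{7}$$

Appendix A contains the proof.

**Theorem 4.3.** Let Assumption 3.1 hold. Then $m\le p$, and every trajectory of (1) has the following properties.

(i) If $m=0$, the strategies converge to the Nash equilibrium.

(ii) If $m=p$, then $z(t)$ converges to some $a\in Z$, and $G_a(z(t))=o(1/t^2)$.

(iii) If $m=p-1$, then $z(t)$ converges to a point of $Z$.

*Proof.* Part (i) follows from Lemma 4.1.

(ii) Here $Q_1=Q_2=0$, so (5) and (6) give $V_0\le3\eta$. Since $\liminf\eta=0$ and $V_0$ is nonincreasing, $V_0\to0$. Both claims follow.

(iii) The two blocks play symmetric roles, so it suffices to prove that $z^{(2)}$ converges. Suppose that it does not, and put $d=\frac12\|z^{(2)}\|_M^2$. The bounded function $z^{(2)}$ has a nonzero cluster point and leaves some small ball around it at arbitrarily large times. Hence there are $\delta>0$ and intervals $[a_n,b_n]$, with $a_n\to\infty$, such that
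$$d\ge2\delta\ \text{ on }[a_n,b_n],\qquad \liminf_n\|z^{(2)}(b_n)-z^{(2)}(a_n)\|>0. \tag{8}$$

A *window* is an interval $I=[r,\Lambda r]$, where $\Lambda>1$ is fixed and $r\to\infty$. By the Cauchy–Schwarz inequality, the oscillation of $z$ on $I$ tends to zero and $\int_I\eta\,ds=o(r)$. Call $\sigma\in I$ *regular* if $\eta(\sigma)\le\min\{\delta/4,1/\Lambda\}$. The other points of $I$ have measure $o(r)$.

Suppose that $d\ge\delta$ somewhere in $I$ and that $r$ is large. For regular $\sigma$, (6) gives $Q_2(\sigma)\ge\delta/2$. By (6) and (7), $Q_2(\sigma,s)$ is bounded above for $s\in I$ by a constant independent of $\Lambda$. Dividing by $Q_2(\sigma)$ gives a constant $R\ge1$, independent of $\Lambda$, such that
$$A(\sigma)\ne0,\qquad A(s)/A(\sigma)\le R\qquad(s\in I,\ \sigma\text{ regular}). \tag{9}$$

*Step 1: there are $c,\kappa_1>0$ such that, for all large $s$ with $d(s)\ge\delta$,*
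$$-\kappa_1s\le A(s)C(s)\le-cs. \tag{10}$$

Since $(AC)'=Q_1-Q_2$, (6) gives $|AC|\le\kappa_1s$ at all times. Take a window with $d(\Lambda r)\ge\delta$, and let $\varphi$ be the projection of $\mathbb R$ onto the interval
$$\Big[\tfrac1{2R}\min\{0,\min_IA\},\ \tfrac1{2R}\max\{0,\max_IA\}\Big].$$
By (9), at regular points $A$ lies strictly outside this interval and $\varphi(A)/A\ge1/(2R)$. At these points,
$$(\varphi(A)C)'=-\frac{\varphi(A)}{A}\,Q_2\le-\frac{\delta}{4R}.$$
At almost every other point, $|(\varphi(A)C)'|\le|Q_1|+|Q_2|\le2\kappa(1+\varepsilon)$. Therefore
$$(\varphi(A)C)(\Lambda r)\le\kappa_1r-\frac{\delta(\Lambda-1)}{4R}\,r+o(r).$$
For a sufficiently large fixed $\Lambda$, the right side is eventually at most $-r$. Since $\varphi(A)$ lies between $0$ and $A$, this proves (10).

Consequently, on late intervals where $d\ge\delta$, the functions $A$ and $C$ keep their signs, and (6) gives
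$$(\log|A|)'=-\frac{Q_1}{|AC|}\le-\frac{E_1}{\kappa_1s}+\frac{\eta}{cs},\qquad (\log|C|)'=\frac{Q_2}{|AC|}\ge\frac{\delta}{\kappa_1s}-\frac{\eta}{cs}. \tag{11}$$

*Step 2: we may assume that $E_1+\eta\to0$ at both $a_n$ and $b_n$.*

Take a window with $d(r)\ge2\delta$. Integrate the first inequality of (11) from $r$ to a regular point $\sigma=(\Lambda-o(1))r$. By (9),
$$\int_r^\sigma E_1\,\frac{ds}s\le\kappa_1\log R+o(1),\qquad\text{so}\qquad \inf_I(E_1+\eta)\le\frac{\kappa_1\log R}{\log\Lambda}+o(1).$$
Apply this with $r=a_n$ and with $r=b_n$, letting $\Lambda$ tend to infinity sufficiently slowly with $n$. Each endpoint can then be moved to the right, across an interval on which $z$ has oscillation $o(1)$, to a point where $E_1+\eta=o(1)$. The endpoints keep their order, and (8) remains true with $\delta$ in place of $2\delta$.

*Step 3: $\limsup_nA(b_n)/A(a_n)\le1$.*

As $s\to\infty$, we have $\int_s^\sigma\eta\,dr/r=o(1)\log(\sigma/s)$ uniformly for $\sigma\ge2s$. The second inequality of (11) thus gives a fixed $\Lambda\ge2$ such that, for large $n$,
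$$0<C(s)/C(\sigma)\le\tfrac12\qquad(a_n\le s\le\sigma/\Lambda,\ \ \sigma\le b_n). \tag{12}$$
Define
$$\mathcal E(s)=E_1(s)+\kappa\int_s^\infty\|\nu'\|,\qquad \ell_n(s)=\min_{[a_n,s]}\mathcal E .$$
Then $\ell_n$ is nonnegative and nonincreasing, and $\ell_n(a_n)\to0$. For $s\le\sigma$, (7) gives
$$A'(\sigma)\big(C(s)-C(\sigma)\big)\le\mathcal E(s)-\mathcal E(\sigma)+2\kappa\varepsilon(\sigma).$$
For $\sigma\in[\Lambda a_n,b_n]$, choose $s$ to minimize $\mathcal E$ on $[a_n,\sigma/\Lambda]$. By (12), the negative part of $Q_1$ satisfies
$$Q_1^-(\sigma)\le2\big(\ell_n(\sigma/\Lambda)-\ell_n(\sigma)\big)+4\kappa\varepsilon(\sigma).$$
The difference telescopes when integrated against $d\sigma/\sigma$, and its integral is at most $\ell_n(a_n)\log\Lambda$. On the window $[a_n,\Lambda a_n]$ we use $Q_1^-\le\eta$ instead. Hence $\int_{a_n}^{b_n}Q_1^-\,ds/s\to0$. The claim follows from $(\log|A|)'\le Q_1^-/(cs)$.

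*Step 4: contradiction.*

By Step 2 and (5), both $E_2(a_n)$ and $E_2(b_n)$ tend to $\lim V_0$. Inequality (7) with $l=2$, $\sigma=b_n$ and $s=a_n$ becomes
$$Q_2(b_n)\Big(\frac{A(a_n)}{A(b_n)}-1\Big)\le-\tfrac12\|z^{(2)}(b_n)-z^{(2)}(a_n)\|_M^2+o(1).$$
By (6), $Q_2(b_n)$ is positive and bounded for large $n$. The numbers $A(a_n)$ and $A(b_n)$ have the same sign, so Step 3 shows that the left side is at least $-o(1)$. This contradicts (8). □

### 4.3. Failure of Convergence

Now let $1\le m\le p-2$. Define the curve $\Gamma:\mathbb R\to\mathbb R^m$ by
$$\Gamma_k(\tau)=\sin\big(k\log(1+\tau^2)\big),\qquad k=1,\dots,m.$$
Its image is compact, contains $0$ and spans $\mathbb R^m$. Each of its values is taken at arbitrarily large $\tau$. Its first two derivatives $\Gamma_\tau$ and $\Gamma_{\tau\tau}$ are $O(1/\tau)$.

Using $\mathbb R^p=\mathbb R^m\times\mathbb R\times\mathbb R\times\mathbb R^{p-m-2}$, introduce coordinates by
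$$\bar Hx=(-\chi,\ h_2,\ -h_1,\ x^\flat),\qquad y=(b,\ h_3,\ h_4,\ y^\flat).$$
Let $\psi_1$ be the Moreau envelope of $\psi(h_3,h_4)=\max_{0\le\vartheta\le1}(4\vartheta^3h_3-3\vartheta^4h_4)$. Set
$$\begin{aligned}f_1(x)&=\tfrac12\|x\|^2+\sup_{0<\theta\le1}\big\{\langle\Gamma(-5\log\theta),\chi\rangle+2\theta h_1-\theta^2h_2\big\},\\ g_1(y)&=\tfrac12\|y^\flat\|^2+\psi_1(h_3,h_4),\end{aligned} \tag{13}$$
and let all other costs vanish. Then $f_1$ is strongly convex, and $g_1$ is convex with a Lipschitz gradient.

The coordinates $h_1,\dots,h_4$ act as a clock. They keep the maximizer $\theta$ of order $s^{-1/5}$, and the subgradient of $f_1$ then steers $b$ along $\Gamma$.

**Lemma 4.4.** Let items 1 and 2 of Assumption 3.1 hold, and take the costs (13). For every sufficiently large $t_0$, there is a nonempty open set of initial conditions $(z(t_0),\dot z(t_0))$ from which every trajectory of (1) satisfies
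$$x_i(t)\to0,\qquad y_j(t)=\big(\Gamma(\log(t^2/4)),\,0\big)+O(1/\log t)\qquad\text{for all }i,j.$$

Appendix B contains the proof.

**Theorem 4.5.** Fix connected undirected graphs, a coupling with nonsingular $\bar H$, damping parameters larger than 3, a time $t_0>0$, and $m\in\{0,\dots,p\}$. The following statements are equivalent.

(a) For all costs that satisfy Assumption 3.1 and give $\dim\mathcal N=m$, the strategies converge to a Nash equilibrium along every trajectory of (1).

(b) $m\in\{0,p-1,p\}$.

In particular, the strategies converge for all costs satisfying Assumption 3.1 if and only if $p\le2$.

*Proof.* Theorem 4.3 shows that (b) implies (a). For the converse, let $1\le m\le p-2$ and take the costs (13).

We first compute $\mathcal N$. Letting $\theta\to0$ through the zeros of $\Gamma(-5\log\theta)$ shows that $f_1(x)\ge\frac12\|x\|^2$. Also $g_1\ge0$, and both costs vanish at $0$. Thus $(0,0)\in\mathcal N$ and $X^*=\{0\}$.

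A vector $y$ belongs to $Y^*$ exactly when $g_1(y)=0$ and $-\bar H^\top y\in\partial f_1(0)$. The first condition implies $h_3\le0$. The second says that $y$ lies in the closed convex hull of the points $(\Gamma(-5\log\theta),\theta^2,2\theta,0)$, on which $h_4^2\le4h_3$. Hence $h_3=h_4=0$. Since every value of $\Gamma$ recurs as $\theta\to0$, we get $Y^*=\operatorname{conv}\Gamma(\mathbb R)\times\{0\}$ and $\dim\mathcal N=m$.

Lemma 4.4 gives nonconvergent strategies for large initial times. The map $\partial\Phi$ is upper semicontinuous, has nonempty compact convex values, and grows at most linearly. By the standard existence theorem for such inclusions [2], these trajectories extend backward to any $t_0>0$. So (a) fails. □

### 4.4. Comparison with Existing Results

**Remark 4.6.** For nonsingular $\bar H$, the strict convexity in [16, Theorem 4.2 (iii)] can be deleted exactly when $p\le2$. This includes the dimension and coupling used in the simulations of [16]. When only one team has a strictly convex cost, [16, Remark 4.4] states that cluster points are equilibria. Example (13) shows that for $p\ge3$ this cannot be improved to convergence, even under strong convexity. With $n_1=n_2=1$, it also shows that the convergence theorem of [7] fails if just one cost is allowed to be nonsmooth.

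**Remark 4.7.** In [16], algorithm (1) is compared with the time average of the first-order flow $\dot z\in-\partial\Phi(z)-Kz$ from [6]. The Baillon–Brézis theorem [3] states that the time averages of a maximal monotone flow with an equilibrium converge weakly to an equilibrium. The averaged first-order method therefore selects an equilibrium for every $m$. Theorem 4.5 determines when acceleration loses this property. Nonconvergence to a point also occurs for fictitious play in matrix games [12].

**Remark 4.8.** Two ideas behind the proofs come from elsewhere. Passing from $sKz$ to $\pi$ is the guiding-center substitution for a charged particle in a magnetic field [14]. Multiplying the strategies by time to reveal a Hamiltonian motion is known from best-response dynamics [15]. Here that motion has $p-m$ degrees of freedom, and two are needed to sustain wandering.

## 5. CONCLUSION

For a nonsingular aggregate coupling, the accelerated algorithm of [16] is guaranteed to select a Nash equilibrium exactly when the Nash set has dimension $0$, $p-1$ or $p$. The criterion is the same for all connected undirected graphs and all damping parameters larger than 3. Singular and rectangular couplings are not covered, because the reduction uses the inclusion $\ker K\subset T$. Finding the criterion for those couplings remains open.

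## APPENDIX A. PROOF OF LEMMA 4.2

Define
$$\varepsilon(s)=\frac1s+\sum_{r\in\{s,\,s\pm1/2\}}\|\rho(r)\|^2+\int_{J_s}\big(\|\rho\|^2+s\beta_0+s\|\Pi\xi\|\big)\,dr .$$
Lemma 4.1 and the integrability of $\Pi\xi$ give $\int^\infty\varepsilon\,ds/s<\infty$. For $r\in J_s$, equation (2) reads
$$\xi(r)=-Kz(s)-K\rho(r)-\rho'(r)+O(1/s). \tag{14}$$
Hence $\tilde\xi+Kz=O(\sqrt\varepsilon)$. The vector $\Pi\tilde\xi$ is bounded and has norm at most $\varepsilon/s$, so it is also $O(\sqrt\varepsilon)$.

With $K^+$ the pseudoinverse of $K$, set
$$v=z-K^+\big((I-\Pi)\tilde\xi+Kz\big),\qquad \zeta=M^{-1}(\tilde\pi-sKz),\qquad E_l=s\Phi_{3-l}(z)+\tfrac12\|\zeta^{(l)}\|_M^2 .$$
Since $J_s$ is centered at $s$, the average of $rz(r)$ over $J_s$ is $sz(s)+O(\int_{J_s}\|\rho\|)$. Thus $v$ and $\zeta$ are bounded, and both equal $z+O(\sqrt\varepsilon)$. This gives (5).

By (4), $T^\perp\subset\operatorname{range}K$. Therefore $Kv=-(I-\Pi)\tilde\xi$ and $v\in N$. It follows that $A'=-\langle e_2,Kv\rangle$ and $C'=\langle e_1,Kv\rangle$, so $v=\Pi v+A'e_1+C'e_2$. Consequently,
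$$\langle v^{(l)}(\sigma),\tilde\pi(s)\rangle=Q_l(\sigma,s)-\langle v^{(l)}(\sigma),\nu(s)\rangle. \tag{15}$$

Next we show that
$$s\int_{J_s}\beta_{z(s)}(r)\,dr=O(\varepsilon(s)). \tag{16}$$
By the chain rule and (14), for almost every $r\in J_s$,
$$\begin{aligned}s\beta_{z(s)}(r)&=\int_s^r\langle\xi(r)-\xi(q),sz'(q)\rangle\,dq\\&=\tfrac12\|\rho(r)\|^2-\tfrac12\|\rho(s)\|^2-\Big\langle K\rho(r)+\rho'(r),\int_s^r\rho\Big\rangle+O(1/s).\end{aligned}$$
Integrate over $J_s$, and integrate the term with $\rho'$ by parts. Every resulting term is $O(\varepsilon)$, which proves (16).

Put $k=3-l$ and
$$\Delta(\sigma,s)=s\Phi_k(z(s))-s\langle\tilde\xi^{(k)}(\sigma),z(s)\rangle .$$
Each $\beta_a$ is the sum of two nonnegative terms $\beta_a^{(1)}$ and $\beta_a^{(2)}$, formed from $\Phi_1$ and $\Phi_2$. In this notation,
$$\Delta(\sigma,s)=s\int_{J_\sigma}\big(\beta^{(k)}_{z(s)}-\beta^{(k)}_0\big)\,dr .$$
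Hence $\Delta(\sigma,s)\ge-(s/\sigma)\varepsilon(\sigma)$, and (16) gives $\Delta(\sigma,\sigma)=O(\varepsilon(\sigma))$.

Now substitute $\tilde\xi=-Kv+\Pi\tilde\xi$ and $sKz=\tilde\pi-M\zeta$ into the definition of $\Delta$, and use (15). With $v$ evaluated at $\sigma$,
$$\begin{aligned}\Delta(\sigma,s)={}&E_l(s)-Q_l(\sigma,s)+\tfrac12\|v^{(l)}\|_M^2+\langle v^{(l)},\nu(s)\rangle\\&-\tfrac12\|v^{(l)}-\zeta^{(l)}(s)\|_M^2+O\big(s\varepsilon(\sigma)/\sigma\big).\end{aligned} \tag{17}$$
Taking $s=\sigma$ gives
$$Q_l=E_l+\tfrac12\|v^{(l)}\|_M^2+\langle v^{(l)},\nu\rangle+O(\varepsilon). \tag{18}$$
The set $Z$ is a product containing $0$, so $\operatorname{dist}(z^{(l)},Z)\to0$. By (3), $\langle z^{(l)},\nu\rangle\ge-o(1)$, and (18) yields (6). Finally, (17), (18) and the lower bound on $\Delta$ yield (7). □

## APPENDIX B. PROOF OF LEMMA 4.4

We use the original coordinates, in which $\Phi\ge0=\Phi(0)$ and $0\in Z$. Put $\tau=\log s$. We first fix a large number $F_0$ and then take $s_0$ large. The symbol $\kappa_0$ denotes constants independent of $F_0$ and $s_0$. Constants in $O(\cdot)$ and $\asymp$ may depend on $F_0$, but not on $s_0$, $s$ or the trajectory.

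*Step 1: a conserved vector.* For $e\in\mathbb R^m$, let $\Theta e=(0,0,\mathbf 1\otimes(e,0),\lambda(e))$, where the linear map $\lambda(\cdot)$ is chosen so that
$$K\Theta e=\big(\bar H^\top(e,0),\,0,\dots,0\big),\qquad M\Theta e\perp\ker K .$$
Thus only the $x_1$-component of $K\Theta e$ is nonzero. The first condition prescribes a value of $\mathbf L_1\lambda(e)$ whose blocks sum to zero, so it can be met. The second is met by adding a consensus vector to $\lambda(e)$.

Evaluate the coordinates of Section 4.3 at $x_1$ and $y_1$, and put $X=s\chi$ and $u_k=sh_k$. The function $\Phi$ is invariant under translation by $\Theta e$. Hence
$$c_0:=\Theta^\top\pi=\Theta^\top(Mz+\rho)+X \tag{19}$$
is constant in time.

*Step 2: initial conditions.* The map
$$(U_1,\dots,U_4)\mapsto(U_1^2/U_2,\ U_3^4/U_4^3,\ U_1U_4,\ U_2U_3) \tag{20}$$
of the positive orthant is linear and invertible in logarithmic coordinates. Let $U$ be the preimage of $F_0(6,1,15,10)$. Let $x^\circ,y^\circ$ have coordinates $h_k=U_ks_0^{k/5-1}$, with all their other coordinates zero. Put
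$$z^\circ=\Theta\Gamma(\log s_0)+(\mathbf 1\otimes x^\circ,0,\mathbf 1\otimes y^\circ,0).$$
Our open set is given by $\|z(s_0)-z^\circ\|<1/s_0$ and $\|\rho(s_0)\|<1$.

For large $s_0$ we have $\|z^\circ\|\le\kappa_0$ and $s_0\Phi(z^\circ)\le7F_0+1$. Since $\Phi$ is locally Lipschitz, $V_0(s_0)\le7F_0+\kappa_0$. Also $\|c_0\|\le\kappa_0$. Lemma 4.1 and (19) give, for all $s\ge s_0$,
$$\|X\|\le\kappa_0\sqrt{F_0},\qquad z,\rho=O(1),\qquad x_1,y_1^\flat=O(s^{-1/2}),\qquad \int_{\log s_0}^\infty\|\rho\|^2d\tau=O(1). \tag{21}$$

The multiplier components of $\pi$ are constant, so $s\mathbf L_1\mathbf x$ and $s\mathbf L_2\mathbf y$ are $O(1)$. Let $\pi_x,\pi_y\in\mathbb R^p$ be the sums over the agents of the $\mathbf x$- and $\mathbf y$-components of $\pi$. Then
$$\pi_x=s\bar H^\top y_1+O(1),\qquad \pi_y=-s\bar Hx_1+O(1),$$
$$-\pi_x'\in\partial f_1(x_1),\qquad -\pi_y'=\nabla g_1(y_1).$$
Let $\hat u_3,\hat u_4$ be coordinates $m+1$ and $m+2$ of $\bar H^{-\top}\pi_x$. Let $\hat u_2,-\hat u_1$ be the same coordinates of $-\pi_y$. Thus $\hat u_k=u_k+O(1)$.

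*Step 3: a trapping region.* Define
$$F_1=\frac{\hat u_1^2}{\hat u_2},\quad F_2=\frac{\hat u_3^4}{\hat u_4^3},\quad P_1=\frac{\hat u_1\hat u_4}s,\quad P_2=\frac{\hat u_2\hat u_3}s,\quad F=\frac{F_1+F_2}7,\quad q=\frac{(F_1,P_1,P_2)}F .$$
The vector field
$$\mathcal V(q)=\big(q_1(7-q_1)(6/q_2-4/q_3),\ \ 21-q_1-q_2,\ \ 28-3q_1-q_3\big)$$
vanishes at $q^*=(6,15,10)$. Its Jacobian there has characteristic polynomial $(r+1)(r^2+r+14/25)$, whose roots have negative real parts. A quadratic Lyapunov function therefore gives an open ellipsoid $\mathcal O\ni q^*$ on whose boundary $\mathcal V$ points strictly inward. We take $\mathcal O$ within distance $1/2$ of $q^*$.

Let $[s_0,s_1)$ be the maximal interval on which all $\hat u_k$ are positive, $F_0/2<F<2F_0$, and $q\in\mathcal O$. The initial value of $(F,q)$ tends to $(F_0,q^*)$ as $s_0\to\infty$, so $s_1>s_0$. By the invertibility of (20), on this interval
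$$\hat u_k\asymp s^{k/5},\qquad u_k=\hat u_k\big(1+O(s^{-1/5})\big),\qquad \hat\tau:=5\log(\hat u_2/\hat u_1)=\tau+O(1).$$
We work on this interval and show that $s_1=\infty$.

*Step 4: the equations of the clock.* Put $\omega=\theta u_2/u_1$. After multiplication by $s$, the expression maximized in (13) is
$$\langle\Gamma(-5\log\theta),X\rangle+\frac{u_1^2}{u_2}\big(1-(1-\omega)^2\big).$$
Here $u_1^2/u_2\ge2F_0$, while the first term is at most $\kappa_0\sqrt{F_0}$ in absolute value. For large $F_0$, all values with $|\omega-1|\ge1/2$ are therefore uniformly below the value at $\omega=1$. So the supremum is attained, and each maximizer is an interior point satisfying
$$2\frac{u_1^2}{u_2}\,\omega(1-\omega)=5\langle\Gamma_\tau(-5\log\theta),X\rangle=O(1/\tau).$$
This first gives $\omega=1+O(1/\tau)$ and $-5\log\theta=\hat\tau+O(1/\tau)$. Substituting back, we obtain
$$\omega=1-\frac{5\gamma}{2F_1}+O(\tau^{-2}),\qquad \gamma:=\langle\Gamma_\tau(\hat\tau),X\rangle=O(1/\tau).$$

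The vector $\bar H^{-\top}(\pi_x'+x_1)$ is a convex combination of the points $(\Gamma(-5\log\theta),\theta^2,2\theta,0)$ over the maximizers. Using $x_1=O(s^{-1/2})$, we get
$$\hat u_2\hat u_3'=F_1-5\gamma+O(\tau^{-2}),\qquad \hat u_1\hat u_4'=2F_1-5\gamma+O(\tau^{-2}).$$

For $0<h_3<h_4$, the gradient of $\psi$ is $(4\vartheta^3,-3\vartheta^4)$ with $\vartheta=h_3/h_4$. Since $h_3\asymp s^{-2/5}$ and $h_4\asymp s^{-1/5}$, Section 2.3 first gives $\nabla\psi_1=O(s^{-3/5})$. It then gives $\nabla\psi_1=(4\vartheta^3,-3\vartheta^4)$ with $\vartheta=(\hat u_3/\hat u_4)(1+O(s^{-1/5}))$. Hence
$$\hat u_3\hat u_2'=4F_2+O(\tau^{-2}),\qquad \hat u_4\hat u_1'=3F_2+O(\tau^{-2}).$$
Together, these four relations say that
$$\frac{d}{d\tau}(\log\hat u_1,\dots,\log\hat u_4)=\Big(\frac{3F_2}{P_1},\ \frac{4F_2}{P_2},\ \frac{F_1-5\gamma}{P_2},\ \frac{2F_1-5\gamma}{P_1}\Big)+O(\tau^{-2}).$$
In particular, $d\hat\tau/d\tau=5F_2(4/P_2-3/P_1)+O(\tau^{-2})$. Direct substitution gives
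$$\frac{dq}{d\tau}=\mathcal V(q)+O(1/\tau),\qquad 7\frac{dF}{d\tau}=-\gamma\frac{d\hat\tau}{d\tau}+O(\tau^{-2}). \tag{22}$$
For large $s_0$, the first equation keeps $q$ away from the boundary of $\mathcal O$.

*Step 5: tracking and energy balance.* The subgradient formulas of Step 4 and the bounds of Step 2 give $-\xi=K\Theta\Gamma(\tau)+O(1/\tau)$. Thus $\pi-sK\Theta\Gamma(\tau)$ has $s$-derivative $O(1/\tau)$ and initial value $O(s_0^{4/5})$. Integrating and dividing by $s$ yields $K(z-\Theta\Gamma(\tau))=O(1/\tau)$, that is,
$$\operatorname{dist}\big(z-\Theta\Gamma(\tau),\ \ker K\big)=O(1/\tau). \tag{23}$$

Let $W(e)=\langle c_0,e\rangle-\frac12\|\Theta e\|_M^2$. Since $\Theta^\top M$ vanishes on $\ker K$, (19) and (23) give
$$X=\nabla W(\Gamma(\hat\tau))+O(1/\tau+\|\rho\|).$$
The second equation of (22) becomes
$$\frac d{d\tau}\big[7F+W(\Gamma(\hat\tau))\big]=O\big(\tau^{-2}+\|\rho\|/\tau\big).$$
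By (21) and the Cauchy–Schwarz inequality, the integral of the right side is $O((\log s_0)^{-1/2})$. Also $|W\circ\Gamma|\le\kappa_0$. Choosing first $F_0$ and then $s_0$ large, we obtain $|F-F_0|\le F_0/4$ on $[s_0,s_1)$.

No condition defining $s_1$ can therefore fail at a finite time, so $s_1=\infty$. By (4), vectors of $\ker K$ have zero strategy components, and (23) proves the lemma. □
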